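# The weighted geometric mean of two matrices by repeated averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The arithmetic-harmonic iteration reaches the midpoint of the geodesic joining two positive definite matrices in very few steps. We ask whether the other points $A\#_tB$ can be reached as quickly by scaled, weighted arithmetic and harmonic means. The coefficients may depend only on $t$, on a bound $\kappa^{-1}A\le B\le\kappa A$, and on the relative accuracy $\varepsilon$. For fixed $t\in(0,1)$, $\kappa\ge e$ and small $\varepsilon$, the answer depends on the number of matrices kept. With two, the least number of steps has order $\log\kappa\,\log(1/\varepsilon)$ for every $t\ne1/2$. With six, it has order $\log\log\kappa+\log\log(1/\varepsilon)$, for rational and irrational $t$ alike. If storage is unrestricted, a backward sweep through the classical iteration gives the latter upper bound uniformly in $t$.

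## 1. Introduction

Replacing two positive numbers by their arithmetic and harmonic means preserves their product and brings them closer together. Repeating the operation gives their geometric mean, with quadratic convergence. For two Hermitian positive definite matrices $A$ and $B$, the same iteration converges to the midpoint $A\#B$ of the geodesic
$$A\#_tB=A^{1/2}(A^{-1/2}BA^{-1/2})^tA^{1/2},\qquad 0\le t\le1 .$$

Iannazzo [10] showed that the sign iteration, palindromic cyclic reduction, Newton's method for the polar factor and Gauss–Chebyshev quadrature all compute $A\#B$ by variants of this one iteration. For $t\neq1/2$, which is needed in tensor interpolation and for means of several matrices, he uses the Schur decomposition instead. It is natural to ask whether the midpoint is really special, or whether averaging can reach every point of the geodesic at the same speed.

We call *elementary means* the operations
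$$\alpha X+\beta Y,\qquad(\alpha X^{-1}+\beta Y^{-1})^{-1},\qquad \alpha,\beta\ge0,\quad \alpha+\beta>0,$$
and refer to them as arithmetic and harmonic, respectively. Copies and scalings are included.

An *averaging scheme* of width $m$ and length $\ell$ starts from the list $(A,B)$ and performs $\ell$ steps. Each step replaces the list by at most $m$ matrices, each an elementary mean of two entries of the previous list. The output is an entry of the last list. The coefficients may change from step to step, but do not depend on $A$ and $B$.

We write $X\approx_\delta Y$ if $e^{-\delta}Y\le X\le e^{\delta}Y$ in the positive semidefinite order. A scheme is *$(\kappa,\varepsilon)$-accurate* for $t$ if its output $X$ satisfies $X\approx_\varepsilon A\#_tB$ whenever $\kappa^{-1}A\le B\le\kappa A$. Let $\ell_m(t,\kappa,\varepsilon)$ be the least length of such a scheme of width $m$.

**Theorem 1.1.** *For each $t\in(0,1)$ there is $\varepsilon_t>0$ such that, for $\kappa\ge e$ and $0<\varepsilon\le\varepsilon_t$,*
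$$\begin{aligned}\ell_2(t,\kappa,\varepsilon)&=\Theta\big(\log\kappa\,\log(1/\varepsilon)\big)&&\text{if }t\ne1/2,\\ \ell_m(t,\kappa,\varepsilon)&=\Theta\big(\log\log\kappa+\log\log(1/\varepsilon)\big)&&\text{if }m\ge6 .\end{aligned}$$
*The implied constants depend only on $t$.*

Thus no choice of weights and scalings makes the two-sequence iteration fast away from the midpoint, while a few more matrices give an exponential gain. We also show that, with unrestricted width and $\varepsilon$ below an absolute constant, $3\log_2(\log(\kappa/\varepsilon)\log(1/\varepsilon))+8$ harmonic means suffice for every $t$.

For $t=1/2$ the upper bound is classical and holds with width two. The optimally scaled iteration and its connection with elliptic functions go back to Rutishauser [13]; see also [7]. For rational $t$ one can iterate the symmetric function means of Anderson, Morley and Trapp [1], with as many sequences as the denominator of $t$. The fast approximations of $p$th roots of Gawlik and Nakatsukasa [8] use powers of the iterates, and their bounds deteriorate with $p$.

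For general $t$ there are quadrature formulae [5, 9], with a number of nodes proportional to $\log(1/\varepsilon)$. The closest work on monotone approximations that we know is by Fawzi, Saunderson and Parrilo [6]. They combine midpoints with quadrature to approximate the logarithm on a fixed interval in $O(\sqrt{\log(1/\varepsilon)})$ operations, a midpoint counting as one.

Section 2 collects some properties of averaging schemes. Sections 3 and 4 present the two algorithms. Section 5 proves the lower bounds and settles width two, and Section 6 lists what remains open.

Throughout, we use the notation
$$X\nabla Y=\tfrac12(X+Y),\qquad X\,!\,Y=2(X^{-1}+Y^{-1})^{-1},\qquad L=\log\kappa,\qquad N=\log(1/\varepsilon).$$
Arithmetic is exact, and the computation of scalar coefficients is not counted.

## 2. Some properties of averaging schemes

Elementary means are monotone, homogeneous and congruence invariant [11]. Hence every entry of a scheme has the form $A^{1/2}f(A^{-1/2}BA^{-1/2})A^{1/2}$, where $f$ is the rational function obtained by running the scheme on $(1,z)$. We call $f$ an entry too. A scheme with output $f$ is $(\kappa,\varepsilon)$-accurate exactly when
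$$|\log f(z)-t\log z|\le\varepsilon,\qquad \kappa^{-1}\le z\le\kappa. \tag{2.1}$$
All our estimates therefore reduce to scalar ones.

The next standard fact is one reason for wanting an algorithm made of means.

**Proposition 2.1.** *If two lists are entrywise related by $\approx_\delta$, they remain so after any sequence of steps. Moreover, no entry of a scheme has spectral condition number larger than $c=\max\{\operatorname{cond}A,\operatorname{cond}B\}$.*

*Proof.* The first assertion follows from monotonicity and homogeneity. For the second, choose $a,b>0$ with $aI\le A\le caI$ and $bI\le B\le cbI$. The same two properties place each entry between $af(b/a)I$ and $c\,af(b/a)I$. ∎

In particular, errors of size $\approx_\delta$ committed at each of $\ell$ steps add up to at most $\approx_{\ell\delta}$.

The lower bounds use the signs of the entries on the negative axis. The following lemma is the rational case of the exponential representation of Aronszajn and Donoghue [2].

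**Lemma 2.2.** *Every entry $f$ satisfies $0\le\arg f(z)\le\arg z$ for $\operatorname{Im}z>0$, and has the form*
$$f(z)=c\,\frac{(z+p_1)(z+p_3)\cdots}{(z+p_2)(z+p_4)\cdots},\qquad c>0,\quad 0\le p_1<\dots<p_d. \tag{2.2}$$
*Let $\xi_f(w)=1$ if $f(-e^w)<0$, and $\xi_f(w)=0$ otherwise. Then, for $\operatorname{Im}z>0$,*
$$\arg f(z)=\int_{\mathbb R}\xi_f(w)\operatorname{Im}\frac{z}{z+e^w}\,dw,\qquad \frac{zf'(z)}{f(z)}=\int_{\mathbb R}\xi_f(w)\frac{ze^w}{(z+e^w)^2}\,dw. \tag{2.3}$$

*Proof.* The sector $\{\zeta\ne0:0\le\arg\zeta\le\arg z\}$ contains $1$ and $z$ and is closed under elementary means. This gives the first assertion. Since $f$ is real and positive on $(0,\infty)$, it follows that $f=c\prod(z+p_j)^{n_j}$ with $c>0$, increasing $p_j\ge0$ and nonzero integers $n_j$.

Letting $z\to-e^w$ in the first assertion shows that $\sum_{p_j<e^w}n_j$ is $0$ or $1$. This proves (2.2), and the sum equals $\xi_f(w)$ except at finitely many points. Finally, (2.3) holds for each factor $z+p_j$ by direct integration, and we add with the signs $n_j$. ∎

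## 3. An algorithm based on four coupled sequences

We construct four functions, each equal to $z^t$ times a periodic function of $\log z$, and show that averaging halves their period.

### 3.1. A doubling identity

For $h>0$ put $q=e^{-2\pi^2/h}$ and consider the Jacobi theta functions
$$\theta_h(x)=\sum_{r\in\mathbb Z}q^{r^2}e^{2\pi irx},\qquad \eta_h(x)=\sum_{r\in\mathbb Z+1/2}q^{r^2}e^{2\pi irx}.$$
We need the following classical facts [14, Ch. 21]. Both functions are even, $\theta_h(x+1)=\theta_h(x)$, $\eta_h(x+1)=-\eta_h(x)$, and $\eta_h>0$ on $(-\frac12,\frac12)$. Moreover,
$$\theta_h(x)=\sqrt{h/2\pi}\,\sum_{r\in\mathbb Z}e^{-h(x-r)^2/2}, \tag{3.1}$$
so $\theta_h$ is positive on the real axis.

When $h$ is fixed we omit it, and a hat denotes the same function with parameter $h/2$. Multiply two series and take the half sum and half difference of the indices as new indices. This gives
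$$\theta(a)\theta(b)=\hat\theta(a+b)\hat\theta(a-b)+\hat\eta(a+b)\hat\eta(a-b), \tag{3.2}$$
and consequently
$$\theta(a)\theta(b)+\theta(a+\tfrac12)\theta(b+\tfrac12)=2\hat\theta(a+b)\hat\theta(a-b). \tag{3.3}$$

Let $1/4\le t\le3/4$. Define $\phi_h(x)=\theta_h(x+t)/\theta_h(x)$ and
$$\mu=\frac{\hat\eta(t-\frac14)}{\hat\eta(t-\frac14)+\hat\eta(t-\frac34)},\qquad \sigma=\frac{\hat\theta(\frac12)}{\hat\theta(t-\frac12)},\qquad \nu=\frac{\hat\theta(\frac14)}{(1-\mu)\hat\theta(t-\frac14)+\mu\hat\theta(t+\frac14)}. \tag{3.4}$$
The restriction on $t$ ensures that $0\le\mu\le1$, and then $\sigma,\nu>0$.

**Lemma 3.1.** *Let $\psi(x)=(1-\mu)\phi(x)+\mu\phi(x+\frac14)$. Then, for real $x$,*
$$\sigma\,\big(\phi(x)\,\nabla\,\phi(x+\tfrac12)\big)=\hat\phi(2x+\tfrac12),\qquad \nu\,\big(\psi(x)\,!\,\psi(x+\tfrac12)\big)=\hat\phi(2x+\tfrac14).$$

*Proof.* Reduce to a common denominator and use (3.3) at $(x+t,x+\frac12)$ and at $(x,x+\frac12)$. We get
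$$\phi(x)+\phi(x+\tfrac12)=\frac{2\hat\theta(2x+t+\frac12)\,\hat\theta(t-\frac12)}{\hat\theta(2x+\frac12)\,\hat\theta(\frac12)},$$
which is the first identity.

For the second, write
$$\psi(x)=\frac{(1-\mu)\,\theta(x+t)\theta(x+\frac14)+\mu\,\theta(x+t+\frac14)\theta(x)}{\theta(x)\theta(x+\frac14)}$$
and expand the numerator by (3.2). The coefficient of $\hat\eta(2x+t+\frac14)$ is $(1-\mu)\hat\eta(t-\frac14)+\mu\hat\eta(t+\frac14)$. It vanishes because $\hat\eta(t+\frac14)=-\hat\eta(t-\frac34)$. Therefore
$$\frac1{\nu\psi(x)}=\frac{\theta(x)\theta(x+\frac14)}{\hat\theta(\frac14)\,\hat\theta(2x+t+\frac14)}.$$
The denominator on the right has period $\frac12$. By (3.3), the arithmetic mean of this expression at $x$ and $x+\frac12$ is $1/\hat\phi(2x+\frac14)$. ∎

Set
$$T_{h,j}(z)=z^t\,\phi_h\Big(\frac{\log z}h+\frac j4\Big),\qquad j=0,1,2,3.$$
By Lemma 3.1 at $x=h^{-1}\log z$ and at $x+\frac14$, the following update, with indices modulo 4, maps the four functions $T_{h,j}$ to the four functions $T_{h/2,j}$:
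$$\begin{gathered}U_j=(1-\mu)X_j+\mu X_{j+1},\\ X_0^+=\sigma(X_1\nabla X_3),\qquad X_1^+=\nu(U_0\,!\,U_2),\qquad X_2^+=\sigma(X_0\nabla X_2),\qquad X_3^+=\nu(U_1\,!\,U_3).\end{gathered} \tag{3.5}$$

### 3.2. Starting values and convergence

For small $h$, the function $T_{h,j}$ is close to $z^t$. For large $h$, it is close on $[\kappa^{-1},\kappa]$ to a rational function with one finite pole, which provides the starting value. The idea of starting from a nearly degenerate theta function comes from the computation of logarithms by the arithmetic-geometric mean [3, Ch. 7].

For $j=0,\dots,3$, let $\tau_j=t$ if $j/4+t\le1$, and $\tau_j=t-1$ otherwise. Put
$$p_j=e^{h(j/4-1/2)},\qquad c_j=e^{-h\tau_j(j/4+\tau_j/2)},\qquad H_j=(A^{-1}+p_j^{-1}B^{-1})^{-1},$$
and
$$X_j=\begin{cases}c_j\big(A+(e^{h\tau_j}-1)H_j\big),&\tau_j=t,\\[2pt] c_j\big(e^{h\tau_j}B+(1-e^{h\tau_j})p_j^{-1}H_j\big),&\tau_j=t-1.\end{cases} \tag{3.6}$$
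All these coefficients are positive.

**Algorithm 3.1 (Four-sequence averaging).** The input consists of $A$, $B$, a weight $t\in[\frac14,\frac34]$, a period $h_0>0$ and an integer $k\ge0$.

1. Set $h=h_0$ and form $X_0,\dots,X_3$ by (3.6).
2. Repeat $k$ times: compute (3.4), apply (3.5) and halve $h$.
3. Return $X_0$.

The initialization and each update take two steps, whose lists have six and four entries. The algorithm is therefore a scheme of width six and length $2k+2$, with $2k+4$ harmonic means.

**Theorem 3.2.** *Let $1/4\le t\le3/4$ and $\kappa^{-1}A\le B\le\kappa A$. Suppose that $\rho=\kappa e^{-h_0/2}\le\frac12$ and $q_k=e^{-2\pi^22^k/h_0}\le\frac1{10}$. Then the output of Algorithm 3.1 satisfies*
$$X_0\approx_\delta A\#_tB,\qquad\delta=2\rho+5q_k .$$
*In particular, for $0<\varepsilon\le1$ the algorithm is $(\kappa,\varepsilon)$-accurate if*
$$h_0=2\log(4\kappa/\varepsilon),\qquad 2^k\ge\pi^{-2}\log(4\kappa/\varepsilon)\log(10/\varepsilon).$$

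*Proof.* Let $h=h_0$, $-L/h\le y\le1+L/h$ and $g_r=e^{-h(y-r)^2/2}$. Then $g_{r-1}\le\rho g_r$ for $r\le0$, and $g_{r+1}\le\rho g_r$ for $r\ge1$. Hence
$$g_0+g_1\le\sum_rg_r\le\frac{g_0+g_1}{1-\rho}.$$
For $|\log z|\le L$ and $x=h^{-1}\log z+j/4$, this applies at both $y=x$ and $y=x+\tau_j$. Since $\theta(x+t)=\theta(x+\tau_j)$ and $-\log(1-\rho)\le2\rho$, formula (3.1) gives
$$T_{h_0,j}(z)\approx_{2\rho}c_j\,z^{t-\tau_j}\,\frac{1+e^{h\tau_j}p_jz}{1+p_jz}.$$
The right-hand side is the scalar form of (3.6). By Lemma 3.1 and Proposition 2.1, the output $f$ satisfies $f\approx_{2\rho}T_{h_0/2^k,0}$.

On the real axis, $|\theta_{h_0/2^k}-1|\le\beta$ with $\beta=2q_k/(1-q_k^3)$. Thus $|\log\phi_{h_0/2^k}|\le\log\frac{1+\beta}{1-\beta}\le5q_k$. The stated parameters make each of the two error terms at most $\varepsilon/2$. ∎

Each update squares $q_k$, so the error bound decreases quadratically down to the level $2\rho$ fixed at the start. For $\varepsilon=10^{-16}$, nine updates suffice for all $\kappa\le10^{39}$.

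**Remark 3.3.** The function $T_{h,j}$ is a constant multiple of the trapezoidal sum, with nodes $w\in h(\frac12-\frac j4+\mathbb Z)$, for
$$z^t=\frac{\sin\pi t}\pi\int_{\mathbb R}\frac{z\,e^{tw}}{z+e^w}\,dw.$$
This is Kronecker's identity. Both functions are meromorphic on $\mathbb C\setminus\{0\}$, have the same simple poles and satisfy $f(e^hz)=e^{th}f(z)$. Some nontrivial combination of them then has no poles, and it vanishes by its Laurent expansion. So (3.5) halves the step of a quadrature rule, just as the classical iteration doubles the number of Gauss–Chebyshev nodes [10].

### 3.3. Points near the ends of the geodesic

We recall why the scaled classical iteration
$$a^+=\gamma^{-1}(a\nabla b),\qquad b^+=\gamma\,(a\,!\,b)$$
is fast. It preserves $ab$. If $|\log(a/b)|\le\lambda$ and $\gamma^2=\cosh(\lambda/2)$, then
$$|\log(a^+/b^+)|\le\log\cosh(\lambda/2)\le\min\{\lambda/2,\lambda^2/8\}.$$
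For $L,N\ge1$, a midpoint therefore costs $O(1+\log L+\log N)$ steps of width two.

Let $0<t<1/4$ and choose $r$ with $2^rt\in[\frac14,\frac12)$. Keeping $A$ in a third position, compute $B_{j+1}\approx_{\varepsilon/4}A\#B_j$ from $B_0=B$. Earlier errors are halved at each stage. In scalar form we thus have $|\log b_j-2^{-j}\log z|\le\varepsilon/2$, and also $|\log b_j|\le L$.

Now apply Algorithm 3.1 to $(A,B_r)$, with weight $2^rt$ and accuracy $\varepsilon/2$. The resulting scheme is $(\kappa,\varepsilon)$-accurate for $t$. For $t>3/4$, interchange $A$ and $B$. This proves the upper bound for $m\ge6$ in Theorem 1.1.

## 4. An algorithm based on a backward sweep

The reduction in Section 3.3 costs a factor of order $\log(1/t)$ as $t\to0$. This factor can be avoided by storing the iterates of the classical iteration and visiting them in reverse order.

By symmetry, let $0<t\le1/2$. Put $s=t/2$ and
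$$\chi_h(x)=\frac{\theta_h(x)}{\theta_h(\frac12-x)},\qquad D_h(x)=\theta_h(x+s)-\theta_h(x-s),\qquad P_h(x)=\frac{D_h(x)}{D_h(\frac12-x)}.$$

**Lemma 4.1.** *With $R=\hat\chi(s)\hat P(2x)$, the following identities of meromorphic functions hold:*
$$\chi(x)\,\nabla\,\chi(x)^{-1}=\hat\chi(0)\hat\chi(2x),\qquad P(x)=\frac{1+\chi(x)R}{\chi(x)+R}.$$

*Proof.* The first identity is the quotient of (3.3) at $(x,x)$ and at $(x,x+\frac12)$.

Next use (3.3) at $(x\pm s,x)$ and at $(x\pm s,x+\frac12)$, and subtract within each pair. We get
$$\begin{aligned}\theta(x)D(x)+\theta(x+\tfrac12)D(x+\tfrac12)&=2\hat\theta(s)\hat D(2x),\\ \theta(x+\tfrac12)D(x)+\theta(x)D(x+\tfrac12)&=2\hat\theta(s+\tfrac12)\hat D(2x+\tfrac12).\end{aligned}$$
Since $D(x+\frac12)=-D(\frac12-x)$, the quotient of these equations is $(1-\chi P)/(\chi-P)=-R$. Solving for $P$ gives the second identity. ∎

The second formula can be evaluated by means if each quantity is carried together with its reciprocal, since
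$$\frac{1+\chi R}{\chi+R}=(\chi\nabla R^{-1})\,!\,(\chi^{-1}\nabla R),\qquad \frac{\chi+R}{1+\chi R}=(\chi\nabla R)\,!\,(\chi^{-1}\nabla R^{-1}). \tag{4.1}$$
This device is the balanced bridge of Bott and Duffin [4].

**Algorithm 4.1 (Averaging with a backward sweep).** The input consists of $A$, $B$, $t\in(0,\frac12]$, $h>0$ and $k\ge1$. Put $h_j=2^{-j}h$, $\gamma_j=\chi_{h_j}(0)$, $\beta_j=\chi_{h_j}(t/2)$ and $\omega=e^{-th/4}$.

1. Set $A_0=A$, $B_0=B$. For $j=1,\dots,k$ compute
$$A_j=\gamma_j^{-1}(A_{j-1}\nabla B_{j-1}),\qquad B_j=\gamma_j(A_{j-1}\,!\,B_{j-1}).$$
2. Set $F_k=G_k=A_k$. For $j=k,\dots,1$ compute
$$\begin{aligned}F_{j-1}&=(A_{j-1}\nabla\beta_j^{-1}G_j)\,!\,(B_{j-1}\nabla\beta_jF_j),\\ G_{j-1}&=(A_{j-1}\nabla\beta_jF_j)\,!\,(B_{j-1}\nabla\beta_j^{-1}G_j).\end{aligned}$$
3. Return $\omega A+(1-\omega^2)(F_0^{-1}+\omega A^{-1})^{-1}$.

The algorithm uses $3k+1$ harmonic means. Its first stage does not depend on $t$, so it can be shared among several points of the same geodesic.

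**Theorem 4.2.** *There is an absolute constant $\varepsilon_0>0$ such that, for $0<t\le\frac12$, $\kappa\ge1$ and $0<\varepsilon\le\varepsilon_0$, Algorithm 4.1 is $(\kappa,\varepsilon)$-accurate with*
$$h=20\log(\kappa/\varepsilon),\qquad k=\big\lceil\log_2\big(\pi^{-2}h\log(1/\varepsilon)\big)\big\rceil.$$
*It then uses at most $3\log_2(\log(\kappa/\varepsilon)\log(1/\varepsilon))+8$ harmonic means.*

*Proof.* All implied constants in this proof are absolute. Let $|\log z|\le L$ and $x=\frac14+h^{-1}\log z$. Define
$$a_j=\sqrt z\,\chi_{h_j}(2^jx),\quad b_j=z/a_j,\qquad f_j=\sqrt z\,P_{h_j}(2^jx),\quad g_j=z/f_j .$$
By Lemma 4.1 and (4.1), these quantities satisfy the recurrences of stages 1 and 2 exactly. We estimate them at the two ends.

At level $k$ we have $q=e^{-2\pi^2/h_k}\le\varepsilon^2$. Since $|\sin r\varphi|\le r|\sin\varphi|$, for real $y$ we get
$$D_{h_k}(y)=-4\sum_{r\ge1}q^{r^2}\sin(2\pi ry)\sin(\pi rt)=-4q\sin(2\pi y)\sin(\pi t)\,\big(1+O(q^3)\big).$$
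Hence $P_{h_k}=1+O(q^3)$ on the real axis, where its singularities are removable. It follows that $a_k$, $f_k$ and $g_k$ all equal $\sqrt z\,(1+O(\varepsilon^2))$. The backward recurrence then shows that all $f_j$ and $g_j$ are positive.

At level $0$, both $x$ and $\frac12-x$ lie in $[\frac15,\frac3{10}]$. By (3.1), $D_h(y)$ is a constant multiple of
$$\sum_{r\in\mathbb Z}e^{-h(y-r)^2/2}\sinh\big(hs(y-r)\big).$$
Let $y\in[\frac15,\frac3{10}]$, $r\ne0$ and $d=|y-r|$. Then $d+y\ge1$, $d-y\ge\frac25|r|$ and $d/y\le7|r|$. The function $e^{-w}\sinh(w)/w$ is decreasing for $w>0$, and $s\le\frac14$. So the modulus of the $r$th term, divided by the term with $r=0$, is at most
$$\frac dy\exp\Big(-h(d-y)\big(\tfrac{d+y}2-s\big)\Big)\le7|r|\,e^{-h|r|/10}\le7|r|\,\varepsilon^{2|r|}.$$
The same bound holds for the terms of (3.1). Keeping only $r=0$ in both series gives, up to factors $1+O(\varepsilon^2)$,
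$$a_0=1,\qquad b_0=z,\qquad f_0=\frac{\sinh(hsx)}{\sinh(hs(\frac12-x))}=\frac{z^t-\omega}{1-\omega z^t}.$$

By Proposition 2.1, the computed $F_0$ agrees with the last quotient up to a factor $1+O(\varepsilon^2)$. Stage 3 consists of elementary means and maps that quotient exactly to $z^t$. The error is thus $O(\varepsilon^2)$, which is at most $\varepsilon$ for small $\varepsilon$. The count follows from the value of $k$. ∎

## 5. Lower bounds and schemes of width two

In this section $\kappa\ge e$, $W=(-L/2,L/2)$, and $f$ is the output of a $(\kappa,\varepsilon)$-accurate scheme for $t$.

### 5.1. The distribution of signs

On the upper side of the negative axis, $z^t$ has argument $\pi t$, while $f$ has argument $0$ or $\pi$. We show that $f$ must alternate rapidly between these two values, in the right proportion.

We use the two-constants theorem [12, Sec. 4.3]. It states that if an analytic function has modulus at most $1$ in a strip, and at most $\varepsilon$ on a boundary segment, then its modulus is at most $\varepsilon^{\omega}$ at any point from which that segment has harmonic measure $\omega$.

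**Lemma 5.1.** *For every $\delta>0$ there is $C\ge1$, depending only on $\delta$, with the following property. If $\Delta=C/N\le1$, then every interval $I\subset W$ of length at least $\Delta$ satisfies*
$$\Big|\frac1{|I|}\int_I\xi_f-t\Big|\le\delta .$$

*Proof.* By Lemma 2.2, $g(u)=\log f(e^u)-tu$ is analytic for $|\operatorname{Im}u|<\pi$ and satisfies $|\operatorname{Im}g|<\pi$. Thus $G=\tanh(g/4)$ has modulus less than $1$, and $|\operatorname{Im}g|\le4\arctan|G|\le4|G|$. By (2.1), $|G|\le\varepsilon$ on $[-L,L]$.

Let $v\in W$ and $0<y\le1$. The segment $[v-\frac12,v+\frac12]$ lies in $[-L,L]$. In the strip $0<\operatorname{Im}u<\pi$, its harmonic measure from $v+i(\pi-y)$ is
$$\frac1{2\pi}\int_{-1/2}^{1/2}\frac{\sin y}{\cosh w+\cos y}\,dw\ge\frac y{20}.$$
Hence $|\operatorname{Im}g(v+i(\pi-y))|\le4\varepsilon^{y/20}$. By (2.3), this gives
$$\Big|\int_{\mathbb R}Q_y(w)\,\big(\xi_f(v-w)-t\big)\,dw\Big|\le2\varepsilon^{y/20},\qquad Q_y(w)=\frac{\sin y}{2\pi(\cosh w-\cos y)} .$$
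The kernel $Q_y$ is positive, has integral $1-y/\pi$, and is at most $y/(w^2+y^2)$.

Now average over $v\in I$. Translating $I$ by $w$ changes the mean of $\xi_f$ by at most $\min\{|w|/|I|,1\}$. If $|I|\ge My$, we obtain
$$\Big(1-\frac y\pi\Big)\Big|\frac1{|I|}\int_I\xi_f-t\Big|\le2\varepsilon^{y/20}+\int_{\mathbb R}\frac{\min\{|w|/M,1\}}{1+w^2}\,dw .$$
Take $y=M/N$. The right-hand side then depends only on $M$ and tends to zero as $M\to\infty$. Choose $M\ge1$ so that it is at most $\delta/2$, and put $C=M^2$. The assumption $\Delta\le1$ ensures $y\le1$. ∎

### 5.2. Schemes of any width

**Theorem 5.2.** *Let $0<t<1$, $\kappa\ge e$, and let $\varepsilon$ be small enough in terms of $t$. In every $(\kappa,\varepsilon)$-accurate scheme, both the length and the number of harmonic means are at least $\log_2(LN)-O(1)$, where the constant depends only on $t$.*

*Proof.* Apply Lemma 5.1 with $\delta<\min\{t,1-t\}$. Then $\xi_f$ has a jump in every open subinterval of $W$ of length $\Delta$. So the number of factors in (2.2) satisfies $d\ge\lfloor L/\Delta\rfloor\ge LN/(2C)$.

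A step at most doubles the largest degree in the list. Hence $d\le2^{\ell+1}$, which gives the bound on the length.

For the other bound, perform the means one at a time. We claim that, after $k$ harmonic means, the finite poles of all entries lie in a set of at most $2^k-1$ points. Arithmetic means create no new poles. The new poles of $ab/(\alpha b+\beta a)$ are zeros of $\alpha b+\beta a$, and by (2.2) this function has at most $2^k$ zeros. The claim follows by induction, and it gives $d<2^{k+1}$. ∎

Together with Section 3, this proves the second assertion of Theorem 1.1.

### 5.3. Schemes of width two

With only two matrices, taking an arithmetic and a harmonic mean together folds the negative axis. The output then has opposite signs at points identified by the fold. This is compatible with Lemma 5.1 only if $t=1/2$ or one side of the fold is very short.

**Theorem 5.3.** *Let $0<t<1$ and $t\ne1/2$. There are $c_t,\varepsilon_t>0$ such that $\ell_2(t,\kappa,\varepsilon)\ge c_tLN$ for $\kappa\ge e$ and $\varepsilon\le\varepsilon_t$.*

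*Proof.* Apply Lemma 5.1 with $\delta=\frac15\min\{t,1-t,|1-2t|\}$. Choose $K\ge10$, and then $\varepsilon_t$, so that for $\varepsilon\le\varepsilon_t$
$$\Delta\le\tfrac12,\qquad \exp\Big(10\Delta+\frac{20}{K-5}\Big)\le1+\delta. \tag{5.1}$$

We regard all entries as functions of $v$ through $z=-e^v$, and a list with one entry as a pair of equal entries. If $(a,b)$ is any list of the scheme, homogeneity gives
$$f=a\,\Phi(b/a), \tag{5.2}$$
where $\Phi$ is a real rational function, positive on $(0,\infty)$. Wherever $a$ and $b$ have the same sign, $f$ has that sign too. Lemma 5.1 therefore implies:

(∗) The two entries of a list cannot be both positive, or both negative, throughout a subinterval of $W$ of length $\Delta$.

Call an open interval $I\subset W$ *undecided* for a list if one entry is finite and positive throughout $I$, and the other is finite and negative. The whole of $W$ is undecided for $(1,z)$.

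*Claim.* Let $I$ be undecided for a list $(a,b)$, with $|I|\ge(2K+1)\Delta$. Let $I_0$ be obtained by removing a length $K\Delta$ from each end of $I$. Then $I_0$ is undecided for the next list $(a^+,b^+)$.

We may assume $a>0>b$ on $I$. Put $R=\log|b/a|$. Apply the second formula of (2.3) to $a$, $b$ and $z$, and pass to the negative axis. For $v\in I$ this gives
$$R'(v)=1+\int_{\mathbb R\setminus I}\frac{1-\xi_b(w)+\xi_a(w)}{4\sinh^2((v-w)/2)}\,dw .$$
The integrand is nonnegative, so $R$ is strictly increasing. Differentiating under the integral, and writing $d(v)$ for the distance from $v$ to the ends of $I$, we get
$$\frac{|R''(v)|}{R'(v)}\le\coth\frac{d(v)}2\le1+\frac2{d(v)}. \tag{5.3}$$

On $I$, an arithmetic mean of $a$ and $b$ has the form $a(\alpha-\beta e^R)$, and a harmonic mean has the form $a/(\alpha-\beta e^{-R})$. Each has at most one zero or pole in $I$, and changes sign there. An arithmetic mean passes from positive to negative, and a harmonic mean from negative to positive.

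Suppose that one of the new entries changes sign at $v_1\in I_0$. By (∗), the other changes sign at some $v_2$ with $|v_2-v_1|<\Delta$. Let $v_-\le v_+$ be these two points in increasing order. If the two means were of the same kind, they would have the same sign from $v_+$ to the right end of $I$, contrary to (∗).

So they are of different kinds. After relabelling the new entries, there are $\beta_1,\beta_2>0$ such that
$$a^+=\beta_1a\,(e^{R_1}-e^R),\qquad b^+=\frac{a}{\beta_2(e^{-R_2}-e^{-R})},\qquad\{R_1,R_2\}=\{R(v_-),R(v_+)\}.$$
Their ratio
$$a^+/b^+=\beta_1\beta_2\big(1+e^{R_1-R_2}-e^{R_1-R}-e^{R-R_2}\big)$$
is invariant under the reflection $R\mapsto R_1+R_2-R$.

By (5.1) and (5.3), $R'$ varies by a factor of at most $1+\delta\le2$ on $[v_1-5\Delta,v_1+5\Delta]$. Hence the reflection maps $J=(v_+,v_++2\Delta)$ onto an interval $J^*$ with right endpoint $v_-$ and length between $\Delta$ and $4\Delta$. Both intervals lie in that neighborhood of $v_1$.

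The function $a^+$ is negative on $J$ and positive on $J^*$. By (5.2) for the list $(a^+,b^+)$, the output $f$ has opposite signs at corresponding points of $J$ and $J^*$, with finitely many exceptions. The means of $\xi_f$ over $J$ and $J^*$ with respect to the measure $dR$ therefore add up to $1$.

Each of these means differs from the ordinary mean by at most $\delta$. Each ordinary mean differs from $t$ by at most $\delta$, by Lemma 5.1. Thus $|1-2t|\le4\delta$, contradicting the choice of $\delta$.

Hence neither new entry has a zero or a pole in $I_0$. By (∗), their signs there are opposite, which proves the claim.

If $L-2K\Delta\ell\ge\Delta$, then $\ell$ applications of the claim give an undecided interval of length at least $\Delta$ for the last list. Since $f$ belongs to that list, $\xi_f$ is constant on this interval, contrary to Lemma 5.1. Therefore
$$\ell>\frac{L-\Delta}{2K\Delta}\ge\frac{LN}{4KC}.\qquad∎$$

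The matching upper bound comes from composite Gaussian quadrature, evaluated as a ladder.

**Proposition 5.4.** *For $0<t<1$, $\kappa\ge e$ and $\varepsilon\le1/e$, we have $\ell_2(t,\kappa,\varepsilon)=O(LN)$.*

*Proof.* We first show that every function (2.2) with $d\ge1$ factors is produced by $d$ steps of width two. Let $p'\ge p$. An arithmetic mean turns the pair $(g,\,(z+p)g)$ into $(g,\,(z+p')g)$. A harmonic mean turns $(g/(z+p),\,g)$ into $(g/(z+p'),\,g)$. Starting from $(1,z)$ and alternating the two operations inserts the factors of (2.2) in order. The constant is absorbed in the last step.

It remains to find an accurate function with $d=O(LN)$. In
$$z^t=\frac{\sin\pi t}\pi\int_0^\infty\frac z{z+p}\,p^{t-1}dp,$$
split the range at $\kappa^{-1},2\kappa^{-1},4\kappa^{-1},\dots$, stopping at the first point that is at least $\kappa$. On the unbounded piece use the variable $1/p$, the integrand $(z^{-1}+p^{-1})^{-1}$ and the finite measure $p^{t-2}dp$. On the other pieces use the measure $p^{t-1}dp$.

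For $z\in[\kappa^{-1},\kappa]$, the distance from each interval of integration to the pole of its integrand is at least the length of the interval. The Taylor polynomial of degree $2r-1$ at the midpoint thus has relative error at most $9^{-r}$.

The $r$-point Gaussian rule for the corresponding measure is exact on this polynomial and has positive weights. Its value $S$ and the integral $E$ therefore satisfy $|S-E|\le9^{-r}(S+E)$. Taking $r=O(N)$ on each of the $O(L)$ pieces gives a positive combination of $O(LN)$ functions $z/(z+p)$ that satisfies (2.1). By Lemma 2.2, it has the form (2.2). ∎

This completes the proof of Theorem 1.1.

## 6. Conclusions

Among the interior points of the geodesic, the midpoint is the only one that two sequences of elementary means can reach in a doubly logarithmic number of steps. With six matrices in memory, every point can be reached at that speed, and the order is optimal. The new algorithms keep the monotonicity and congruence invariance of the classical iteration, and no iterate is worse conditioned than both data matrices. Unlike the classical iteration, they need the target accuracy in advance. We have not tested them in floating-point arithmetic.

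Three questions remain open.

- What is the order of $\ell_m$ for $m=3,4,5$ and general $t$?
- What is the best leading constant for the number of harmonic means? For $\kappa\ge1/\varepsilon$, our upper and lower bounds differ asymptotically by a factor of two on the middle half of the geodesic, and by a factor of three elsewhere.
- Does Theorem 5.3 extend to two sequences updated by rational means of higher degree? Such an update can split an undecided interval without folding it, so our proof does not apply.

## References

1. W. N. Anderson, Jr., T. D. Morley and G. E. Trapp, *Symmetric function means of positive operators*, Linear Algebra Appl. 60 (1984).
2. N. Aronszajn and W. F. Donoghue, *On exponential representations of analytic functions in the upper half-plane with positive imaginary part*, J. Analyse Math. 5 (1956).
3. J. M. Borwein and P. B. Borwein, *Pi and the AGM*, Wiley, 1987.
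4. R. Bott and R. J. Duffin, *Impedance synthesis without use of transformers*, J. Appl. Phys. 20 (1949).
5. M. Fasi and B. Iannazzo, *Computing the weighted geometric mean of two large-scale matrices and its inverse times a vector*, SIAM J. Matrix Anal. Appl. 39 (2018).
6. H. Fawzi, J. Saunderson and P. A. Parrilo, *Semidefinite approximations of the matrix logarithm*, Found. Comput. Math. 19 (2019).
7. E. S. Gawlik, *Zolotarev iterations for the matrix square root*, SIAM J. Matrix Anal. Appl. 40 (2019).
8. E. S. Gawlik and Y. Nakatsukasa, *Approximating the pth root by composite rational functions*, arXiv:1906.11326.
9. N. Hale, N. J. Higham and L. N. Trefethen, *Computing $A^\alpha$, $\log(A)$, and related matrix functions by contour integrals*, SIAM J. Numer. Anal. 46 (2008).
10. B. Iannazzo, *The geometric mean of two matrices from a computational viewpoint*, arXiv:1201.0101.
11. F. Kubo and T. Ando, *Means of positive linear operators*, Math. Ann. 246 (1980).
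12. T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.
13. H. Rutishauser, *Betrachtungen zur Quadratwurzeliteration*, Monatsh. Math. 67 (1963).
14. E. T. Whittaker and G. N. Watson, *A Course of Modern Analysis*, 4th ed., Cambridge University Press, 1927.
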